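\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\Ab}{\overline{A}}
\newcommand{\Au}{\underline{A}}
\newcommand{\Gb}{\overline{\Gamma}}
\newcommand{\Ub}{\overline{U}}

\title{\bf Model Predictive Control of Spreading Processes\\ with Optimal Time to Risk Decrease}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how soon model predictive control (MPC) with a resource budget $\Gb$ per step can make the risk of a networked outbreak decrease for good. We show that the time stated by Wang, Zafar and Manchester can be wrong by an arbitrarily large factor for their controller. After adding a deadline to that controller, which remains an exponential cone program, we prove a stronger conclusion under a weaker assumption that is also necessary. The risk, its upper bound and the infection probability of every node decrease geometrically from time $\Gamma_\rho/\Gb+O(\Gb^{-1/2})$ on, where $\Gamma_\rho$ is the least resource that reaches the epidemic threshold. The error term is $O(1)$ for strongly connected networks that start above the threshold. Lower bounds valid for all policies show that the leading term and the exponent $1/2$ cannot be improved. An explicit non-asymptotic bound is also given.
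\end{abstract}

\section{Introduction}

An epidemic or a wildfire starts at a few nodes of a network and spreads along its links \cite{nowzari}. Resources such as vaccines or fire breaks slow the spread, but only a limited amount can be delivered in each period. The outbreak may therefore keep growing long after the intervention begins, and a planner needs to know when the growth will end.

For static allocation, geometric programming finds the cheapest way to bring a network below its epidemic threshold \cite{preciado}. Somers and Manchester combined a linear risk bound with a logarithmic resource model that favors sparse allocations, first in one stage \cite{somers20} and then in several \cite{somers22}. These works do not analyze a feedback loop.

Feedback has been studied mainly through MPC. It is applied to deterministic epidemics in \cite{kohler} and to stochastic ones, with a bound on the elimination time, in \cite{watkins}. The recent scheme of Talaei et al.\ \cite{talaei} imposes a spectral constraint at every stage of a non-convex problem and obtains an exponential envelope for the infections. That constraint must be met from the first step, so it does not cover a budget that needs many steps to reach the threshold.

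The closest result is due to Wang, Zafar and Manchester \cite[Thm.~9]{wang}, who run the method of \cite{somers22} in closed loop with budget $\Gb$. They restrict the discount factor and assume that the vector of node costs can be turned into a linear Lyapunov function, at a resource cost $\Gamma_M$. They state that the risk bound then decreases from time $\lceil\Gamma_M/\Gb\rceil$ on. Their proof infers that the Lyapunov condition holds once more than $\Gamma_M$ has been spent. The controller may have spent it elsewhere, however, and we show that the statement is false for every prediction horizon.

In this paper we replace that result by a sharp one. We add a deadline to the controller, remove the restriction on the discount factor, and assume only that the network can be stabilized. The constant $\Gamma_M$ is lowered to the threshold cost $\Gamma_\rho$, which no policy can beat. The decrease is geometric, and it holds for the realized risk and at every node as well as for the risk bound. The controller uses standard devices: terminal constraints \cite{mayne}, a constraint that the new plan be no worse than the old one \cite{scokaert}, and spectral constraints \cite{preciado,talaei}. The main work is to pass from a spectral condition to monotone decrease at every node. For time-invariant linear systems in continuous time, an estimate of this kind is the steepest increase property of O'Cinneide and Yao, see \cite{yao,he}. We need, and prove, estimates for a nonlinear discrete-time system whose rates keep changing.

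Section~\ref{sec:problem} sets up the model. Section~\ref{sec:dp} contains the controller and the results, which are proved in Section~\ref{sec:proof}. Section~\ref{sec:example} gives the counterexample.

\textbf{Notation.} Inequalities between vectors or matrices are element-wise, $\one$ is the all-ones column, $\|\cdot\|$ is the maximum norm and $\rho(\cdot)$ is the spectral radius. We use the monotonicity of $\rho$ on nonnegative matrices and the Collatz--Wielandt inequalities \cite{berman}
\begin{equation}\label{eq:cw}
\min_i (Az)_i/z_i\le\rho(A)\le\max_i (Az)_i/z_i\qquad(A\ge0,\ z>0).
\end{equation}

\section{Problem Formulation}\label{sec:problem}

\subsection{Spreading Process over Networks}
We use the model of \cite{somers22,wang}. On a directed graph with $n$ nodes and edge set $\mathcal E$, the infection probabilities follow the mean-field SIS dynamics
\begin{equation}\label{eq:sys}
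x_i(k+1)=A_{ii}(k)x_i(k)+(1-x_i(k))\sum_{j\ne i}A_{ij}(k)x_j(k),\qquad x(0)\in[0,1]^n.
\end{equation}
Here $A_{ii}=1-h\delta_i$, $A_{ij}=h\beta_{ij}$ for $(i,j)\in\mathcal E$, and the other entries vanish. The step length is $h$, the recovery rates are $\delta_i$ and the spreading rates are $\beta_{ij}$. As in \cite{somers22} we require $h\sum_j\beta_{ij}<1$ for each $i$, which keeps the state in $[0,1]^n$. Clearly
\begin{equation}\label{eq:sandwich}
(1-\|x(k)\|)A(k)x(k)\le x(k+1)\le A(k)x(k).
\end{equation}

\subsection{Intervention and Resource Model}
Let $\overline\beta_{ij}>0$ and $\underline\delta_i>0$ be the unmodified rates, and let $\underline\delta_i<\overline\Delta_i\le1/h$. A cumulative allocation $U$, with one entry per edge and per node, produces the matrix $A[U]$ given by
\[
A_{ij}[U]=h\overline\beta_{ij}e^{-U_{ij}},\qquad
A_{ii}[U]=1-h\overline\Delta_i+h(\overline\Delta_i-\underline\delta_i)e^{-U_{ii}}.
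\]
Its cost is $|U|=\sum_{ij}W_{ij}U_{ij}$, with weights $W_{ij}>0$. All allocations lie in a bounded box $0\le U\le\Ub$. We write $\Ab=A[0]$, $\Au=A[\Ub]$ and $a=\min_i\Au_{ii}>0$.

Interventions are permanent and budgeted. Thus $A(k)=A[U(k)]$, where $U(-1)=0$ and
\begin{equation}\label{eq:adm}
U(k-1)\le U(k)\le\Ub,\qquad |U(k)-U(k-1)|\le\Gb.
\end{equation}
Such a sequence is called a \emph{schedule}. With $\omega=\Gb/\min W_{ij}$, every schedule satisfies
\begin{equation}\label{eq:slow}
e^{-\omega}A(k-1)\le A(k)\le A(k-1).
\end{equation}

\subsection{Risk Model}
Given a row vector $C=[c_1,\dots,c_n]>0$ and a discount factor $\alpha\in(0,1]$, the risk realized from time $k$ on is
\begin{equation}\label{eq:risk}
R_k=\sum_{\ell\ge0}\alpha^\ell Cx(k+\ell)=Cx(k)+\alpha R_{k+1}.
\end{equation}

\subsection{Problem Statement}
Fix a horizon $L\ge1$ and $\epsilon>0$. At time $k$, the controller of \cite{wang} chooses allocations $U(0|k),\dots,U(L-1|k)$ that continue $U(k-1)$ according to \eqref{eq:adm}, and row vectors $p(0|k),\dots,p(L|k)\ge0$. It solves the optimal control problem (OCP)
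\begin{equation}\label{eq:base}
\min\ p(0|k)(x(k)+\epsilon\one)\quad\text{s.t.}\quad
p(\ell|k)\ge C+\alpha p(\ell+1|k)A(\ell|k),\quad 0\le\ell<L,
\end{equation}
where $A(\ell|k)=A[U(\ell|k)]$, under the terminal condition $p(L|k)=p(L-1|k)$. It applies $U(k)=U^*(0|k)$, and its \emph{risk bound} is $\bar R_k=p^*(0|k)x(k)$. Let
\[
\mathcal A=\{U: CA[U]<C\},\qquad \Gamma_M=\inf_{U\in\mathcal A}|U|.
\]
The claim of \cite[Thm.~9]{wang} is that, if $\alpha\rho(\Ab)<1$ and $\mathcal A\neq\emptyset$, then $\bar R_{k+1}<\bar R_k$ whenever $x(k)\ne0$ and $k\ge\lceil\Gamma_M/\Gb\rceil$.

We ask for more. The closed loop \emph{decreases from time $K$ with factor $\lambda<1$} if
\begin{equation}\label{eq:goal}
x(k+1)\le\lambda x(k),\qquad R_{k+1}\le\lambda R_k,\qquad \bar R_{k+1}\le\lambda\bar R_k
\end{equation}
for all $x(0)\in[0,1]^n$ and all $k\ge K$. The goal is a convex controller with the smallest possible $K$.

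\section{Dynamic Programming Relaxation with a Deadline}\label{sec:dp}

\subsection{Target Sets}
The controller will be required to reach a target set by a deadline. For $0<r<1$ we consider two targets,
\[
\mathcal S_r=\{U:\rho(A[U])\le r\},\qquad
\mathcal P_r=\Bigl\{U:\ C+\alpha vA[U]\le v\le \frac{C}{1-\alpha r}\ \text{ for some }v\ge0\Bigr\}.
\]
Both are closed, and increasing $U$ preserves membership. The inequalities defining $\mathcal P_r$ give $v>0$ and $vA[U]\le rv$, so $\mathcal P_r\subseteq\mathcal S_r$. For every $r\ge\rho(\Au)$, put
\[
\Gamma(r)=\min\{|U|:\rho(A[U])\le r\}.
\]

\subsection{Relaxed OCP}
Fix a target $\mathcal T\in\{\mathcal S_r,\mathcal P_r\}$. An integer deadline $N\ge0$ is \emph{attainable} if some $V\in\mathcal T$ has $|V|\le(N+1)\Gb$. Let $m=\max\{N-k-L+1,0\}$ be the number of steps between the end of the horizon and the deadline. We keep \eqref{eq:base}, add variables $V$, $q\ge0$ and a scalar $\mu\ge1$, and replace the terminal condition by
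\begin{subequations}\label{eq:new}
\begin{align}
&U(L-1|k)\le V\in\mathcal T,\qquad |V-U(L-1|k)|\le m\Gb,\label{eq:new-a}\\
&U(\ell|k)\in\mathcal T\quad\text{if }k+\ell\ge N,\label{eq:new-b}\\
&p(L|k)=\mu^mq,\qquad \mu q\ge C+\alpha qA(L-1|k),\qquad q\ge C+\alpha qA[V],\label{eq:new-c}\\
&p(0|k)x(k)\le p^*(1|k-1)x(k)\quad\text{if }k\ge1.\label{eq:new-d}
\end{align}
\end{subequations}
The point $V$ is chosen anew at each step, so the controller is not tied to a precomputed allocation. The factor $\mu^m$ pays for the growth of the outbreak until the deadline.

The following propositions lead to the main theorem. The first concerns the controller. The other two hold for every schedule, and bound the delay between stabilization and decrease at every node.

\begin{proposition}\label{prop:mpc}
If $N$ is attainable, then OCP \eqref{eq:base}, \eqref{eq:new} has an optimal solution at every step, and $R_k\le\bar R_k$ for all $k$. For $k\ge N$ we have $U(k)\in\mathcal T$ and
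\begin{equation}\label{eq:tight}
p^*(1|k)\le p^*(0|k)=C+\alpha p^*(1|k)A(k)\le C(I-\alpha A(k))^{-1}.
\end{equation}
\end{proposition}

\begin{proposition}\label{prop:explicit}
Suppose that $\rho(A(N))\le r<1$, and let
\[
\xi=\frac{1-r}{4},\qquad T(r)=\frac{3(n+3)}{a\xi^2}\log\frac1{a\xi}.
\]
Then $x(k+1)\le x(k)/(1+\xi)$ for all $k\ge N+T(r)$.
\end{proposition}

\begin{proposition}\label{prop:fine}
There are constants $\sigma,\theta\in(0,1)$, $\Lambda,H>1$ and $k_1\in\mathbb N$, depending only on $\Au$ and $\Ab$, such that the following holds whenever $\rho(A(k))\le1+\sigma$ and $t_0\ge k+k_1$.
\begin{enumerate}
\item[(i)] $x(t_0+1)\le\Lambda x(t_0)$.
\item[(ii)] If $x(t_0+1)\le\lambda x(t_0)$ with $1\le\lambda\le\Lambda$, then $x(t+1)\le\lambda x(t)$ for all $t\ge t_0$.
\item[(iii)] If in addition $0<\eta\le\lambda-\rho(A(t_0))$, then $x(t+1)\le(\lambda-\theta\eta)x(t)$ for all $t\ge t_0+H/\eta$. On a strongly connected network this holds for all $t\ge t_0+n$.
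\end{enumerate}
\end{proposition}

\subsection{Time to Risk Decrease}

\begin{assumption}\label{asmp}
The network can be stabilized: $\rho(\Au)<1$.
\end{assumption}

Under this assumption we define the \emph{threshold cost} $\Gamma_\rho=\Gamma(1)$.

\begin{remark}
Since $CA<C$ implies $\rho(A)<1$, the condition $\mathcal A\ne\emptyset$ implies Assumption~\ref{asmp} and $\Gamma_\rho\le\Gamma_M$. The ratio $\Gamma_M/\Gamma_\rho$ is unbounded. Indeed, $\Gamma_\rho$ does not depend on $C$, whereas $CA<C$ forces $A_{ij}<c_j/c_i$ on every edge. Hence $\Gamma_M\ge W_{ij}\log(\Ab_{ij}c_i/c_j)$, and $\mathcal A$ is empty once $c_i/c_j\ge1/\Au_{ij}$ on a single edge.
\end{remark}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asmp} hold, and let $L\ge1$, $\alpha\in(0,1]$ and $\epsilon>0$ be arbitrary. In each case below, OCP \eqref{eq:base}, \eqref{eq:new} is feasible at every step.
\begin{enumerate}
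\item[(a)] Let $\rho(\Au)\le r<1$, $\mathcal T=\mathcal S_r$ and $N=\lfloor\Gamma(r)/\Gb\rfloor$. The closed loop decreases from time $N+T(r)$ with factor $4/(5-r)$.
\item[(b)] As $\Gb\to0$, the parameter $r$ in (a) can be chosen so that the closed loop decreases, with some factor $\lambda<1$, from a time
\[
K\le\Gamma_\rho/\Gb+O(\Gb^{-1/2}).
\]
If the network is strongly connected and $\rho(\Ab)>1$, it can be chosen so that
\[
K\le\Gamma_\rho/\Gb+O(1).
\]
The implied constants do not depend on $x(0)$, $C$, $\alpha$, $L$ or $\epsilon$.
\item[(c)] If $\mathcal T=\mathcal P_r$ and $N$ is attainable, then $R_{k+1}\le rR_k$ and $\bar R_{k+1}\le r\bar R_k$ for all $k\ge N$. If $\mathcal A\ne\emptyset$, then $N=\lfloor\Gamma_M/\Gb\rfloor$ is attainable for all $r$ close enough to $1$.
\end{enumerate}
\end{theorem}

Part (c) achieves the time claimed in \cite{wang} for every budget, and parts (a) and (b) lower its constant to $\Gamma_\rho$. The next theorem shows that Assumption~\ref{asmp} and the bounds in (b) are sharp. It is uniform over schedules, so it covers all feedback policies.

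\begin{theorem}\label{thm:lower}
Let $x(0)=x_0\one$ with $x_0>0$. In (b)--(d), let Assumption~\ref{asmp} hold and let $x_0$ be small enough, depending on $\Gb$ but not on the schedule.
\begin{enumerate}
\item[(a)] If $R_k$ tends to zero geometrically under some schedule, then Assumption~\ref{asmp} holds.
\item[(b)] Under every schedule, for each $k<\Gamma_\rho/\Gb-1$ some node has $x_i(k+1)>x_i(k)$.
\item[(c)] Let the network be strongly connected, $\rho(\Ab)>1$ and $\alpha<1$. There is a constant $m_0$ such that, for all small $\Gb$, every schedule has $R_{k+1}>R_k$ at $k=\lfloor\Gamma_\rho/\Gb\rfloor-m_0$.
\item[(d)] There is a four-node network with $\Gamma_\rho=0$ on which, for all small $\Gb$ and every schedule, some node has $x_i(k+1)>x_i(k)$ at $k=\lfloor\Gb^{-1/2}/4\rfloor$.
\end{enumerate}
\end{theorem}

\begin{remark}
The constants in Theorem~\ref{thm:main}(b) can be very large for large or weakly coupled networks. The delay $T(r)$ in part (a) is linear in $n$ and does not depend on the topology or the spreading rates. Optimality refers to the time $K$. We do not claim that the controller minimizes $R_0$.
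\end{remark}

\subsection{Exponential Cone Programming}
By the Perron--Frobenius theorem, $U\in\mathcal S_r$ if and only if each strongly connected component $S$ has a vector $v_S>0$ with $v_SA_{SS}[U]\le rv_S$. Take as variables the allocations and the logarithms of $p,q,\mu,v$. Every constraint in \eqref{eq:base} and \eqref{eq:new} is then linear, or bounds a sum of exponentials of affine functions by a constant. So the OCP is an exponential cone program, as in \cite{somers22,wang}, and so is the computation of $\Gamma(r)$. Constraint \eqref{eq:new-b} is needed only at the first stage where it applies. The problem size is therefore $O(L(n+|\mathcal E|))$, whatever the deadline.

\section{Proofs}\label{sec:proof}

\subsection{Proof of Proposition~\ref{prop:mpc}}
We drop the index $k$ from the decision variables where possible.

\paragraph{Recursive feasibility.}
At $k=0$, take $V\in\mathcal T$ with $|V|\le(N+1)\Gb$ and put $U(\ell|0)=\min\{1,\frac{\ell+1}{N+1}\}V$. Since $\rho(A[V])<1$, the vector $q=C(I-\alpha A[V])^{-1}$ is positive. For large $\mu$ the inequalities in \eqref{eq:new-c} hold, and the vectors $p(\ell)$ are obtained by backward recursion.

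Given a solution at time $k$, shift it by one step and keep $V,q,\mu$. Append the allocation
\[
U'=U(L-1|k)+\frac{V-U(L-1|k)}{\max\{m,1\}}
\]
and the vector $\mu^{m'}q$, where $m'=\max\{m-1,0\}$. The new step costs at most $\Gb$, and $|V-U'|\le m'\Gb$. If $k+L\ge N$, then $m\le1$ and $U'=V\in\mathcal T$. Because $A[U']\le A(L-1|k)$ and $\mu\ge1$, the inequalities in \eqref{eq:new-c} remain true and give $\mu^mq\ge C+\alpha\mu^{m'}qA[U']$. Constraint \eqref{eq:new-d} holds with equality. So the candidate is feasible at time $k+1$.

The feasible set is closed. On a sublevel set of the objective, $p(0)$ is bounded, and so is each $p(\ell)$ because $A\ge aI$. Also $C\le q\le p(L)$, which bounds $\mu$ if $m\ge1$. If $m=0$ we may take $\mu=1$. Hence the minimum is attained.

\paragraph{Risk bound.}
By \eqref{eq:base}, \eqref{eq:sandwich} and \eqref{eq:new-d}, we have $\bar R_k\ge Cx(k)+\alpha\bar R_{k+1}$. Iterating gives $\bar R_k\ge R_k$.

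Let $k\ge N$. Then $U(k)\in\mathcal T$ by \eqref{eq:new-b}, while $m=0$ and $V=U(L-1|k)$. Extend the optimal plan by $A(\ell|k)=A(L-1|k)$ for $\ell\ge L$, and set
\begin{equation}\label{eq:series}
\hat p(\ell)=\sum_{t\ge0}\alpha^tC\,A(\ell+t-1|k)\cdots A(\ell|k).
\end{equation}
Iterating the constraints gives $\hat p\le p^*$, and $\hat p$ is feasible with $q=\hat p(L)$ and $\mu=1$. As $\epsilon>0$, optimality forces $p^*(0)=\hat p(0)$. Then $(p^*(1)-\hat p(1))A(k)\le0$, so $p^*(1)=\hat p(1)$. Now \eqref{eq:tight} follows from \eqref{eq:series}, since $A(\ell|k)$ is non-increasing in $\ell$. \qed

\subsection{Proof of Proposition~\ref{prop:explicit}}
Put $\nu=r+\xi=1-3\xi$, $\gamma=1-2\xi$ and $s=\lceil\frac{n+2}{\xi}\log\frac1{a\xi}\rceil$. Since $\nu/\gamma\le e^{-\xi}$,
\begin{equation}\label{eq:s}
\nu^s\le(a\xi)^{n+2}\gamma^s.
\end{equation}
In the first two steps, $A_0\ge A_1\ge\cdots$ are matrices between $\Au$ and $\Ab$ with $\rho(A_0)\le r$, and $z(t+1)=A_tz(t)$ with $z(0)\ge0$.

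\paragraph{Loop erasure.}
For $0\le l<n$, let $(P_l)_{ij}$ be the sum of $\prod_{d=0}^{l-1}(A_d)_{v_{d+1}v_d}$ over all self-avoiding paths $j=v_0,\dots,v_l=i$. The off-diagonal row sums are less than $1$, so $P_l\one\le\one$.

By the usual last-exit decomposition, a walk of length $t$ is a self-avoiding path with a closed walk attached at each of its nodes. There are $\binom tl$ choices for the times at which the $l$ edges of the path are crossed. The edge $v_d\to v_{d+1}$ is crossed at time $d$ or later, so its weight is at most $(A_d)_{v_{d+1}v_d}$. The closed walks of length $b$ at a node $v$ have total weight at most $(A_0^b)_{vv}\le r^b$. Therefore
\begin{equation}\label{eq:erase}
A_{t-1}\cdots A_0\le\sum_{l<n}\binom tl r^{t-l}P_l\le\nu^t\sum_{l<n}\xi^{-l}P_l,
\end{equation}
where the second inequality uses $\binom tl r^{t-l}\xi^l\le(r+\xi)^t$.

In the other direction, walks that follow a self-avoiding path and then stay put give $A_{n-2}\cdots A_0\ge a^{n-1}\sum_lP_l$. Apply \eqref{eq:erase} with $t=n-1+s$ to the sequence frozen at $A_{n-1}$, which has the same matrices $P_l$. With \eqref{eq:s} we obtain
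\begin{equation}\label{eq:block}
A_{n-1}^s\,z(n-1)\le(a\xi)^{-(n-1)}\nu^sz(n-1)\le\gamma^sz(n-1).
\end{equation}

\paragraph{From $s$ steps to one step.}
We claim that
\begin{equation}\label{eq:ratio}
A_0^sz(0)\le\gamma^sz(0)\quad\Longrightarrow\quad
z(t-1)\ge\Bigl(\frac1\gamma-\frac{s}{at}\Bigr)z(t)\quad\text{for all }t\ge1.
\end{equation}
We split off idle steps, an idea familiar from ratio limit theorems for Markov chains \cite{kingmanorey}. Write $A_j=aI+E_j$ with $E_j\ge0$, and set $E_j=E_0$ for $j<0$. Fix $i$ with $z_i(t)>0$. For a set of times $J=\{j_1<\dots<j_l\}$, let $b(J)=(E_{j_l}\cdots E_{j_1}z(0))_i$. For $l\le t$, let $b_l$ and $b_l'$ be the averages of $b(J)$ over the $l$-subsets of $\{0,\dots,t-1\}$ and of $\{-s,\dots,t-1\}$, respectively.

Take a uniform $l$-subset of the larger set and replace its negative elements by uniformly chosen unused elements of the smaller set. By symmetry the result is a uniform $l$-subset of the smaller set, and none of its ordered elements has decreased. Since $E_j$ is non-increasing, $b_l'\ge b_l$.

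Expanding the product gives $z_i(t)=\sum_l\binom tl a^{t-l}b_l$. Let $Z$ be the random variable equal to $t-l$ with probability $\binom tl a^{t-l}b_l/z_i(t)$. It counts the factors $aI$, so
\begin{equation}\label{eq:idle}
z_i(t)\,\mathbb EZ=a\sum_{j=0}^{t-1}\bigl(A_{t-1}\cdots A_{j+1}A_{j-1}\cdots A_0z(0)\bigr)_i\le at\,z_i(t-1).
\end{equation}
Here we used $A_{t-1}\cdots A_{j+1}\le A_{t-2}\cdots A_j$. Next, $\binom{t+s}{l}/\binom tl=\prod_{j=1}^s\frac{t+j}{t-l+j}\ge(\frac t{t-l+s})^s$. The hypothesis of \eqref{eq:ratio} and Jensen's inequality give
\begin{align*}
\gamma^sz_i(t)&\ge\bigl(A_{t-1}\cdots A_0\,A_0^sz(0)\bigr)_i
\ge\sum_{l\le t}\binom{t+s}{l}a^{t+s-l}b_l'\\
&\ge z_i(t)\,\mathbb E\Bigl(\frac{at}{Z+s}\Bigr)^s\ge z_i(t)\Bigl(\frac{at}{\mathbb EZ+s}\Bigr)^s.
\end{align*}
Thus $\mathbb EZ\ge at/\gamma-s$. Together with \eqref{eq:idle}, this proves \eqref{eq:ratio}.

\paragraph{The nonlinear system.}
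By \eqref{eq:sandwich} and \eqref{eq:erase}, $\|x(N+t)\|\le\xi^{-n}\nu^t$. Then \eqref{eq:s} gives $\sum_{k\ge N+s}\|x(k)\|\le\xi/3$. Let $\hat x(k+1)=A(k)\hat x(k)$ with $\hat x(N+s)=x(N+s)$. By \eqref{eq:sandwich},
\[
(1-\xi/3)\hat x(k)\le x(k)\le\hat x(k)\qquad(k\ge N+s).
\]
By \eqref{eq:block}, we may apply \eqref{eq:ratio} to $\hat x$ with the time origin at $N+s+n-1$. Let $k\ge N+T(r)$. As $T(r)\ge3s/(a\xi)$ and $s+n\le s/(a\xi)$, the time $k+1$ lies at least $2s/(a\xi)$ steps after that origin. Since $1/\gamma\ge1+2\xi$, we conclude that
\[
x(k)\ge(1-\xi/3)(1+3\xi/2)\,\hat x(k+1)\ge(1+\xi)\,x(k+1).
\]
This proves the proposition. \qed

\subsection{Proof of Proposition~\ref{prop:fine}}
All constants in this proof are positive and depend only on $\Au$ and $\Ab$.

\paragraph{The state becomes small.}
For $\Au\le A\le\Ab$ and $x\in[0,1]^n$, write $\Sigma_i=\sum_{j\ne i}A_{ij}x_j$ and
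\[
F_A(x)_i=\max_{0\le y\le x_i}\{A_{ii}y+(1-y)\Sigma_i\}=(Ax)_i-x_i\min\{A_{ii},\Sigma_i\}.
\]
This map is continuous and non-decreasing in $(A,x)$, preserves $[0,1]^n$, and dominates \eqref{eq:sys}. The iterates $F_A^t(\one)$ decrease to a fixed point $x$. If $x_i>0$, then $\Sigma_i>0$ because $A_{ii}<1$, and so $(Ax)_i>x_i$. Hence $x\ne0$ implies $\rho(A)>1$.

The relatively open sets $\{A:F_A^t(\one)<\frac a2\one\}$ therefore increase with $t$ and cover the compact set $\{A:\rho(A)\le1\}$. One of them, with $t=k_0$, contains this set. By compactness of its complement, it also contains $\{A:\rho(A)\le1+\sigma\}$ for some $\sigma\in(0,1)$. Thus $\rho(A(k))\le1+\sigma$ implies $\|x(t)\|\le a/2$ for all $t\ge k+k_0$.

\paragraph{Part (i).}
Write $x(t+1)=M(t)x(t)$, with $M_{ii}=A_{ii}$ and $M_{ij}=(1-x_i)A_{ij}$ for $j\ne i$. For $t\ge k+k_0$ we have $\Au/2\le M(t)\le\Ab$. The matrices $\Ab^n$ and $(\Au/2)^{n-1}$ have the same zero pattern, so $\Ab^n\le\Lambda(\Au/2)^{n-1}$ for some $\Lambda>1$. Hence $x(t+n)\le\Lambda x(t+n-1)$, and (i) holds with $k_1=k_0+n$.

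From time $k+k_1$ on, the support of $x$ is constant, and we delete the other nodes. For each edge $(i,j)$ we have $\Au_{ij}x_j(t)/2\le x_i(t+1)\le\Lambda x_i(t)$. So the entries of $x(t)$ in one strongly connected component are within a constant factor of each other.

\paragraph{Part (ii).}
Let $w(t)=\lambda x(t)-x(t+1)$ and $y_i(t)=\sum_{j\ne i}A_{ij}(t)x_j(t+1)\le a/2$. From $A(t+1)\le A(t)$ we get
\[
x_i(t+2)\le(M(t)x(t+1))_i-(x_i(t+1)-x_i(t))\,y_i(t).
\]
Since $\lambda\ge1$, we have $x_i(t+1)-x_i(t)\ge-w_i(t)$. Hence $w_i(t+1)\ge(M(t)w(t))_i-y_i(t)w_i(t)$. In terms of $d_i(t)=w_i(t)/x_i(t)$, this reads
\begin{equation}\label{eq:Q}
d(t+1)\ge Q(t)d(t),\qquad Q_{ij}(t)=\bigl(M_{ij}(t)-y_i(t)I_{ij}\bigr)\frac{x_j(t)}{x_i(t+1)}\ge0.
\end{equation}
So $d(t_0)\ge0$ implies $d(t)\ge0$ for all $t\ge t_0$, which is (ii).

\paragraph{Part (iii).}
There is a constant $\theta_1<1$ such that $Q_{ij}\ge\theta_1$ if $i=j$ or if $(i,j)$ is an edge inside a component. Also $y_i(t)\le\Lambda\sum_{j\ne i}A_{ij}(t)x_j(t)\le2\Lambda x_i(t+1)$, so
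\begin{equation}\label{eq:rows}
1-2\Lambda x_i(t)\le\sum_jQ_{ij}(t)\le1.
\end{equation}
At each $t\ge t_0$, \eqref{eq:cw} provides a node with $d_i(t)\ge\eta$. On a strongly connected network, \eqref{eq:Q} then gives $d(t+n)\ge\theta_1^n\eta\one$, as required.

In general, fix a component $S$ and let $u(t)=\max_{i\in S}x_i(t)$. There is a constant $\theta_2$ such that, at each $t\ge t_0$, some $i\in S$ satisfies
\begin{equation}\label{eq:node}
\sum_{j\in S}M_{ij}x_j\le\bigl(\lambda-\theta_2(\eta+u)\bigr)x_i.
\end{equation}
If $S=\{i\}$, this follows from $\lambda-A_{ii}\ge\max\{\eta,1-\Ab_{ii}\}$. Otherwise \eqref{eq:cw} gives $i\in S$ with $\sum_{j\in S}A_{ij}x_j\le(\lambda-\eta)x_i$. Passing from $A$ to $M$ subtracts $x_i\sum_{j\in S\setminus\{i\}}A_{ij}x_j$, which is at least a constant times $ux_i$.

We treat the components in topological order. Suppose that, from some time on, every node outside $S$ with an edge into $S$ has $d_j\ge\zeta$, where $\zeta/\eta$ is a constant not exceeding $\theta_2/2$. For a component without incoming edges this is vacuous. Consider such times $t$, and put $\psi(t)=\min\{\zeta,\min_{j\in S}d_j(t)\}$.

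For the node in \eqref{eq:node} we have $d_i+\sum_{j\notin S}M_{ij}x_j/x_i\ge\theta_2(\eta+u)$. So either $d_i\ge\zeta$, or $\sum_{j\notin S}Q_{ij}\ge\theta_2(\eta+u)/(2\Lambda)$. Recall that $Q_{ii}\ge\theta_1$ and $\eta+u\le\Lambda+1$. In both cases, row $i$ of $Q(t)$ puts weight at least a constant times $\eta+u$ on nodes with $d_j(t)\ge\zeta$.

For $l\in S$, expand $d_l(t+n)$ backward over $n$ steps by \eqref{eq:Q}, stopping each path when it leaves $S$. Every path ends at a value of $d$ that is at least $\psi(t)$. By \eqref{eq:rows} and (i), the total weight is at least $1-H_1u(t)$, where $H_1=2n\Lambda^n$. The paths that stay in $S$ and are at $i$ after $n-1$ steps have weight at least $\theta_1^{n-1}$. Hence, for a constant $\theta_3\le1/(\Lambda+1)$ and with $u,\psi$ evaluated at $t$,
\begin{align*}
\psi(t+n)&\ge(1-H_1u)\psi+\theta_3(\eta+u)(\zeta-\psi)\\
&\ge\psi+(\eta+u)\bigl(\theta_3\zeta-(H_1+\theta_3)\psi\bigr).
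\end{align*}
Let $\psi_*=\theta_3\zeta/(2H_1+2\theta_3)$. While $\psi\le\psi_*$, it gains at least $\eta\theta_3\zeta/2$ in $n$ steps. Moreover, $\psi(t+n)\ge\theta_1^n\psi(t)$ always holds. Along each residue class modulo $n$, the value $\psi$ therefore exceeds $\psi_*$ within $O(1/\eta)$ steps and never falls below $\theta_1^n\psi_*$ afterwards. This lower bound is again a constant times $\eta$. There are at most $n$ components, so (iii) follows. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
The deadline in (a) is attainable, and Proposition~\ref{prop:mpc} gives feasibility in all cases. For $K\ge N$, the first inequality in \eqref{eq:goal} implies the other two. The second follows by summation, and the third from \eqref{eq:new-d} and \eqref{eq:tight}:
\[
\bar R_{k+1}\le p^*(1|k)x(k+1)\le\lambda\,p^*(0|k)x(k).
\]
Part (a) is thus a consequence of Proposition~\ref{prop:explicit}.

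\paragraph{Part (b), general networks.}
Kingman's theorem \cite{kingman} states that the spectral radius of a nonnegative matrix is log-convex in a parameter if each entry is log-convex or identically zero. So $\log\rho(A[U])$ is convex in $U$, and $t\mapsto\Gamma(e^t)$ is convex and non-increasing. Its chord over $[\log\rho(\Au),0]$ has slope at least $-D$, where $D=|\Ub|/|\log\rho(\Au)|$. Therefore
\begin{equation}\label{eq:lip}
|\Gamma(r)-\Gamma_\rho|\le D\,|\log r|\qquad\text{for all }r\ge\rho(\Au).
\end{equation}
Take $r=1-\Gb^{1/2}$, so that $N\le\Gamma_\rho/\Gb+O(\Gb^{-1/2})$. Starting at time $N+k_1$, apply Proposition~\ref{prop:fine} repeatedly with
\[
\lambda_0=\Lambda,\qquad\eta_j=\lambda_j-r,\qquad\lambda_{j+1}=\max\{1,\lambda_j-\theta\eta_j\}.
\]
The numbers $\eta_j$ decrease geometrically until they reach $1-r$, so these rounds take $\sum_j\lceil H/\eta_j\rceil=O(1/(1-r))=O(\Gb^{-1/2})$ steps. The last round, with $\lambda_j=1$, yields $x(t+1)\le(1-\theta(1-r))x(t)$ at all later times.

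\paragraph{Part (b), strongly connected networks.}
Take $r=1-3n\omega/\theta$. Then $N=\Gamma_\rho/\Gb+O(1)$ by \eqref{eq:lip}, and $\Gamma_\rho>0$ because $\rho(\Ab)>1$. Let $J=\lceil\Gb^{-1/2}\rceil$. For small $\Gb$ we have $Jn+k_1\le N$, and \eqref{eq:slow} gives
\[
\rho(A(N-j))\le re^{j\omega}\le r+2j\omega\le1+\sigma\qquad(0\le j\le Jn+k_1).
\]
So Proposition~\ref{prop:fine} applies from time $N-Jn$ on. We may assume $x(0)\ne0$. Let $g(t)=\max_ix_i(t+1)/x_i(t)$ and suppose that $g(N)>1$. By (ii), $g>1$ throughout $[N-Jn,N]$. On that interval, (ii) and (iii) give $g(t+n)\le(1-\theta)g(t)+\theta\rho(A(t))$. Hence
\[
g(N)-r\le(1-\theta)^J\Lambda+\sum_{j\ge1}\theta(1-\theta)^{j-1}\,2jn\omega=(1-\theta)^J\Lambda+\frac{2n\omega}{\theta}<1-r
\]
for small $\Gb$, a contradiction. So $g(N)\le1$, and (iii) with $\lambda=1$ proves \eqref{eq:goal} with $K=N+n$ and factor $1-\theta(1-r)$.

\paragraph{Part (c).}
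For $k\ge N$, membership in $\mathcal P_r$ gives $C(I-\alpha A(k))^{-1}\le C/(1-\alpha r)$. By Proposition~\ref{prop:mpc},
\[
(1-\alpha r)R_k\le(1-\alpha r)\bar R_k\le Cx(k).
\]
The two claims now follow from $\alpha R_{k+1}=R_k-Cx(k)$ and $\alpha\bar R_{k+1}\le\bar R_k-Cx(k)$.

If $N=\lfloor\Gamma_M/\Gb\rfloor$, then $(N+1)\Gb>\Gamma_M$, so some $V\in\mathcal A$ has $|V|\le(N+1)\Gb$. For $r$ close to $1$ we have $CA[V]\le rC$. The choice $v=C/(1-\alpha r)$ then shows that $V\in\mathcal P_r$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Part (a).}
Since $Cx(k)\le R_k$, the sequence $\|x(k)\|$ is summable. Also $\|x(k)\|<1$ for $k\ge1$, so $\prod_{k\ge1}(1-\|x(k)\|)>0$. By \eqref{eq:sandwich}, $\Au^kx(1)\to0$. As $x(1)>0$, this gives $\rho(\Au)<1$.

\paragraph{Part (b).}
We have $|U(k)|\le(k+1)\Gb<\Gamma_\rho$. Hence $\rho(A(k))>1$, and by \eqref{eq:lip},
\begin{equation}\label{eq:super}
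\log\rho(A(k))\ge\bigl(\Gamma_\rho-(k+1)\Gb\bigr)/D.
\end{equation}
Moreover $0<x(k)\le2^kx_0\one$. By \eqref{eq:cw} and \eqref{eq:sandwich}, some node grows by a factor of at least $(1-2^kx_0)\rho(A(k))$. This exceeds $1$ for small $x_0$, uniformly over schedules.

\paragraph{Part (c).}
Let $z(t+1)=A(t)z(t)$ with $z(0)=\one$. Let $\Delta(t)$ be the Hilbert projective distance between $z(t+1)$ and $z(t)$, that is, the difference between the largest and the smallest of the numbers $\log(z_i(t+1)/z_i(t))$. Birkhoff's theorem \cite{birkhoff} states that a positive matrix $\Pi$ contracts this distance by the factor $\tanh\bigl(\frac14\max\log\frac{\Pi_{ij}\Pi_{i'j'}}{\Pi_{ij'}\Pi_{i'j}}\bigr)$. The products $\Pi_t=A(t+n-1)\cdots A(t)$ lie between $\Au^n>0$ and $\Ab^n$, so their factors are at most a constant $\tau<1$.

By \eqref{eq:slow}, $e^{-n\omega}\Pi_t\le\Pi_{t+1}\le\Pi_t$. Hence $\Delta(t+n)\le\tau\Delta(t)+n\omega$. For $t<n$, $\Delta(t)$ is bounded by a constant. Since $k$ is of order $1/\Gb$, we get $\Delta(k)\le2n\omega/(1-\tau)$ for small $\Gb$.

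By \eqref{eq:super}, $\log\rho(A(k))\ge(m_0-1)\Gb/D$. If the constant $m_0$ is large enough, \eqref{eq:cw} therefore gives $z(k+1)\ge e^{\omega/(1-\alpha)}z(k)$. By \eqref{eq:slow}, a lower bound on the growth factors loses at most a factor $e^{-\omega}$ per step. So
\[
z(k+\ell)\ge e^{f(\ell)}z(k),\qquad f(\ell)=\frac{\omega\ell}{1-\alpha}-\frac{\omega\ell(\ell-1)}2.
\]
Using $e^f\ge1+f$, we find
\[
(1-\alpha)\sum_{\ell\ge0}\alpha^\ell e^{f(\ell)}\ge1+\frac{\omega\alpha}{1-\alpha}>1.
\]
A finite partial sum already exceeds $1$. On the corresponding finite time interval, \eqref{eq:sandwich} shows that $x_i(t)/(x_0z_i(t))\to1$ as $x_0\to0$, uniformly over schedules. Thus $(1-\alpha)R_k>Cx(k)$ for small $x_0$. By \eqref{eq:risk}, this means $R_{k+1}>R_k$.

\paragraph{Part (d).}
Take $h=\overline\Delta_i=W_{ij}=\Ub_{ij}=1$ and
\[
\Ab=\begin{bmatrix}G&0\\ I/4&G\end{bmatrix},\qquad G=\frac12\begin{bmatrix}1&1\\1&1\end{bmatrix}.
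\]
Then $\rho(\Ab)=1$, $\rho(\Au)=1/e$ and $\Gamma_\rho=0$. Let $\phi=e^{-2(k+1)\Gb}$. For small $x_0$ and $t\le k$, we have $\phi\Ab x(t)\le x(t+1)\le\Ab x(t)$. The sums $X=x_1+x_2$ and $Y=x_3+x_4$ therefore satisfy $X(k)\ge2x_0\phi^k$ and $Y(k)\le2x_0(1+k/4)$. Hence
\[
\frac{Y(k+1)}{Y(k)}\ge\phi\Bigl(1+\frac{X(k)}{4Y(k)}\Bigr)\ge\phi\Bigl(1+\frac{\phi^k}{k+4}\Bigr).
\]
As $\Gb\to0$, $k$ times the logarithm of the right side tends to $e^{-1/8}-1/8>0$. So node $3$ or node $4$ grows at step $k$. \qed

\section{An Illustrative Example}\label{sec:example}
We now show that the controller of \cite{wang} does not satisfy the claim recalled in Section~\ref{sec:problem}, for any $L\ge1$ and $\epsilon>0$. Let $0<\chi\le1/2$, $h=\overline\Delta_i=\Ub_{ij}=1$, $\alpha=1/2$, $C=[1,1,1]$ and
\[
\Ab=\frac12\begin{bmatrix}1&e^\chi&0\\ e^\chi&1&0\\0&0&1\end{bmatrix}.
\]
Set $W_{33}=1$, and let the four weights of the pair $\{1,2\}$ equal $300$. The pair is slightly above the threshold, with $\bar\rho=\rho(\Ab)=(1+e^\chi)/2\in(1,3/2)$. Node $3$ is stable but cheap to treat. Both assumptions of \cite{wang} hold: $\alpha\bar\rho<3/4$, and every allocation with $U_{12}=U_{21}>\chi$ lies in $\mathcal A$. In particular $\Gamma_M\le600\chi$.

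\paragraph{The controller treats the wrong node.}
For a given plan, the least feasible $p(0|k)$ is the series $\hat p(0)$ in \eqref{eq:series}. So the controller minimizes $\hat p(0)z$, where $z=x(k)+\epsilon\one$. Suppose that $x_1(k)=x_2(k)\le x_3(k)$ and $(k+L)\Gb\le1$. Then the budget alone keeps $U_{33}$ within its bound.

Vary the first increment of a plan and keep the later increments fixed. Per unit of resource, an entry of the pair lowers the objective at a rate of at most
\[
\frac{2z_1}{300}\sum_{t\ge1}t(\alpha\bar\rho)^t\le0.08\,z_1.
\]
Node $3$ lowers it at a rate of at least $\alpha\Au_{33}z_3=z_3/(4e)>0.09\,z_3$. Every optimal plan therefore gives the whole first budget to node $3$.

Let $\Gb\le1/(2L)$ and $k_2=\lfloor1/(2\Gb)\rfloor$, and consider the schedule that treats only node $3$ before time $k_2$. Under it, $x_3$ decreases and is proportional to $x_3(0)$. The common value of $x_1$ and $x_2$ follows a scalar map that fixes $0$ with slope $\bar\rho>1$. For every small $b>0$ we can thus choose $x(0)>0$ such that $x(k_2)=b\one$ and $x_1(k)=x_2(k)\le b\le x_3(k)$ for $k\le k_2$. By induction, the closed loop follows this schedule before time $k_2$.

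\paragraph{The risk bound rises late.}
The column sums of $\alpha\Ab$ are at most $3/4$, so $p^*(0|k)\le4C$ and $\bar R_{k_2}\le12b$. Fix $j$ with $\bar\rho^{\,j}\ge7$. Whatever the controller does in the next $j$ steps, \eqref{eq:sandwich} and \eqref{eq:slow} give
\[
\bar R_{k_2+j}\ge Cx(k_2+j)\ge2b\,\bar\rho^{\,j}e^{-j^2\Gb}(1-2^jb)^j>12b
\]
when $\Gb$ and $b$ are small. Hence $\bar R_{k+1}>\bar R_k$ for some $k\ge k_2$.

As $\Gb\to0$, the ratio of $k_2$ to the claimed time $\lceil\Gamma_M/\Gb\rceil$ tends to $1/(2\Gamma_M)\ge1/(1200\chi)$, which is arbitrarily large for small $\chi$. On the same network, Theorem~\ref{thm:main}(c) shows that the controller with a deadline makes both the risk and its bound decrease geometrically from time $\lfloor600\chi/\Gb\rfloor$ on.

\end{document}
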